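# WHAT THE ERROR DISTRIBUTION IS WORTH IN ESTIMATING AND COMBINING CONDITIONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

This paper answers two questions raised by the TEEM method of Rolling, Yang and Velez (2019). That method weights treatment effect estimates by a likelihood of matched-pair differences, so it must be given the error density. How much can any method gain from that density, and how much of the gain survives when the density is unknown? We settle both questions, up to logarithmic factors, for errors independent of treatment and covariates whose density lies in a class that includes every log-concave density. When the density has a jump or a sharp edge, the gain is a power of the sample size, and all of it can be obtained without knowing the density. Section 1 gives the algorithm and its risk bound. Section 2.1 proves a matching lower bound for each individual error density and derives the minimax rate for smooth treatment effects. Section 2.2 shows that reducing matched pairs to their differences forfeits the gain. The proofs are in the Appendix.

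## 1. COMBINING WITH AN UNKNOWN ERROR DISTRIBUTION

We observe $n$ independent copies of $(Y,T,\mathbf U)$, where $T\in\{t,c\}$, $\mathbf U\in\mathcal U=[0,1]^p$, and

$$Y=f_T(\mathbf U)+\varepsilon .$$

The error $\varepsilon$ is independent of $(T,\mathbf U)$ and has density $\phi$. The target is $\Delta=f_t-f_c$. Both regression functions lie in the ball $\mathcal H(\beta,L)$ of radius $L$ in the Hölder norm of order $\beta$ (this norm includes the supremum norm). Put $q=p/\beta$. The study is *observational* if the propensity score $e(\mathbf u)=P(T=t\mid \mathbf U=\mathbf u)$ is unknown, and *randomized* if it is known.

We are given measurable candidates $\Delta_1,\dots,\Delta_J$ and positive weights with $\sum_j\omega_j\le1$. Candidates fitted to separate training data are covered by conditioning on those data. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm on $\mathcal U$, which under our conditions is equivalent to the $L_2(P_{\mathbf U})$ norm.

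For densities $g,g'$, let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $h_g(s)=H^2\{g,g(\cdot-s)\}$, and abbreviate $h=h_\phi$. Let $\rho$ be the smallest positive solution of the first equation below, and define $v$ by the second:

$$n\rho^qh(\rho)=\log n,\qquad v=\frac{\rho^2}{h(\rho)}=\frac{n\rho^{2+q}}{\log n}. \tag{1}$$

The number $\rho$ is the accuracy with which $f_c$ can be estimated. The number $v$ acts as an error variance: it has the order of the inverse Fisher information of $\phi$ after smoothing at scale $\rho$. The price of combining turns out to be

$$\psi(z)=\begin{cases}\dfrac{vz}{n}+\left(\dfrac{vz}{n^2}\right)^{2/(2+q)}&\text{in an observational study,}\\[2ex] \dfrac{vz}{n}&\text{in a randomized study,}\end{cases} \tag{2}$$

evaluated at $z=\log J$.

### 1.1 The Matched-Score Algorithm

One selection rule is used three times. It takes a finite set with a pseudometric $d$, a penalty $\operatorname{pen}\ge0$, and a declared winner for each pair at positive distance. It returns a minimizer of

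$$\operatorname{crit}(x)=\max\Big[\operatorname{pen}(x),\ \max\{d^2(x,y): y\text{ beats }x,\ d^2(x,y)\ge \operatorname{pen}(y)\}\Big], \tag{3}$$

where an empty maximum is zero.

*Density selection* is the following special case. The items are arrays $g=(g_1,\dots,g_N)$ of densities proposed for independent observations $Y_1,\dots,Y_N$. They carry weights $w(g)$ with $\sum_g\exp\{-w(g)\}\le1$. We take $d^2(g,g')=\sum_iH^2(g_i,g_i')$ and $\operatorname{pen}(g)=200\{w(g)+4\log n\}$. The array $g$ beats $g'$ when

$$\sum_{i}\frac{g_i(Y_i)-g_i'(Y_i)}{g_i(Y_i)+g_i'(Y_i)}>0 .$$

Here $0/0=0$, and all ties are broken arbitrarily.

The constants $K_0,\dots,K_4$ below are chosen in that order, each sufficiently large.

**Step 0.** Divide the sample into three parts of size $\lfloor n/3\rfloor$. Draw an independent Poisson variable with mean $n/6$, and retain at most that many observations of the third part.

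**Step 1.** For each dyadic $s\in[1/n,1]$, let $\mathcal F_s\subset\mathcal H(\beta,L)$ be a minimal $s$-net of that ball in the supremum norm. Let $\mathcal G_s$ be the finite set of step densities in Lemma 2. Apply density selection to the controls of the first part, using the arrays $g\{\cdot-f(\mathbf U_i)\}$ for $(f,g)\in\mathcal F_s\times\mathcal G_s$, with weight $K_0s^{-q}\log n$. Call the selected step density $\hat\phi$.

**Step 2.** Let $\hat\rho$ be the smallest $s\in(0,1]$ with $ns^qh_{\hat\phi}(s)\ge\log n$, or $1$ if there is none. Define $\hat\psi$ by (2), with $n\hat\rho^{2+q}/\log n$ in place of $v$.

**Step 3.** Partition $\mathcal U$ into cubes of side $1/\lceil\hat\rho^{-1/\beta}\rceil$. In each cube and each arm of the second part, apply density selection with equal weights to the arrays $\hat\phi\{\cdot-P(\mathbf U_i)\}$. Here $P$ ranges over polynomials of degree less than $\beta$ in the rescaled coordinates of the cube, with coefficients in $\hat\rho\mathbb Z\cap[-3L,3L]$. This gives pilot estimates $\tilde f_t$ and $\tilde f_c$. Clip each candidate $\Delta_j$ pointwise to the band $\tilde f_t-\tilde f_c\pm K_1\hat\rho$, and call the result $\bar\Delta_j$.

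**Step 4.** Let $k_s(x)=\exp(-|x|/s)/(2s)$ and $b=K_2\hat\rho$. Define a smoothed score $\chi$ by

$$S=-\frac{(\hat\phi*k_b)'}{\hat\phi*k_b},\qquad \hat I=\int S^2\,(\hat\phi*k_b),\qquad \chi=\frac{S*k_b}{\hat I}. \tag{4}$$

**Step 5.** To compare candidates $j$ and $l$, put $G=\bar\Delta_j-\bar\Delta_l$, $\theta=(\bar\Delta_j+\bar\Delta_l)/2$ and $d=\|G\|$, and use the retained observations of the third part.

In an observational study, partition $\mathcal U$ into cells of side

$$r=1\big/\big\lceil\max\{n^{1/p},(K_3/d)^{1/\beta}\}\big\rceil .$$

From each cell containing both arms, draw one treated observation $i$ and one control $i^*$ at random. Candidate $j$ beats $l$ if

$$\sum_{(i,i^*)}G(\mathbf U_i)\Big[\chi\{Y_i-\theta(\mathbf U_i)-\tilde f_c(\mathbf U_i)\}-\chi\{Y_{i^*}-\tilde f_c(\mathbf U_i)\}\Big]>0. \tag{5}$$

In a randomized study, replace the left side of (5) by

$$\sum_{T_i=t}\frac{G(\mathbf U_i)\,\chi\{Y_i-\theta(\mathbf U_i)-\tilde f_c(\mathbf U_i)\}}{e(\mathbf U_i)}-\sum_{T_i=c}\frac{G(\mathbf U_i)\,\chi\{Y_i-\tilde f_c(\mathbf U_i)\}}{1-e(\mathbf U_i)} .$$

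**Step 6.** Apply rule (3) to the clipped candidates, with $\operatorname{pen}(j)=K_4\hat\psi\{\log(1/\omega_j)\}$. The estimator $\widehat\Delta$ is the selected function truncated to $[-2L,2L]$.

The pilot estimate has error of order $\rho$, which can be much larger than the accuracy we seek. It only needs to place the residuals where $\chi$ is sensitive. Both members of a pair in (5) are centered at the same pilot value, so the pilot error changes the slope of the comparison without biasing it.

### 1.2 Risk Bound for the Matched-Score Estimator

**Regularity Conditions**

1. *Design:* The joint density of $(T,\mathbf U)$ lies between constants $\underline c$ and $\overline c$, where $0<\underline c<1/2<\overline c$. It need not be continuous.

2. *Smoothness:* $f_t,f_c\in\mathcal H(\beta,L)$, with $0<\beta\le1$ in an observational study and $0<\beta\le p$ in a randomized study.

3. *Error distribution:* For some $B\ge1$:

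   (a) $h(s)/s\le B\,h(s')/s'$ for $0<s\le s'\le1$, and $h(s)\ge1/B$ for $s\ge1$;

   (b) $\phi$ is monotone on $(-\infty,-B]$ and on $[B,\infty)$, and $\mathbb E|\varepsilon|^{1/B}\le B$.

**Theorem 1.** *Under regularity conditions 1–3, for $n\ge n_0$ and all candidates and weights,*

$$\mathbb E\|\Delta-\widehat\Delta\|^2\le C\min_j\left\{\|\Delta-\Delta_j\|^2+\psi\Big(1+\log\frac1{\omega_j}\Big)\right\}.$$

*The risk is also at most $C\rho^2$. The constants $C$, $n_0$ and $K_0,\dots,K_4$ depend only on $p,\beta,L,B,\underline c$ and $\overline c$.*

*Proof.* See the Appendix.

**Remarks**

1. Condition 3(a) holds whenever $h(s)\asymp s^\alpha$ near zero with $1\le\alpha\le2$. Finite Fisher information (Gaussian, Laplace, $t$, Cauchy) gives $\alpha=2$. A jump (uniform, exponential, Pareto, truncated normal) gives $\alpha=1$. Gamma and Weibull densities with shape $\alpha\in(1,2)$ give the intermediate values; see Ibragimov and Has'minskii (1981). In these cases, apart from logarithms,
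$$v=n^{-(2-\alpha)/(\alpha+q)} .$$
Every log-concave density satisfies condition 3 for some $B$, because Prékopa's theorem makes $-\log(1-h/2)$ convex. No symmetry or finite mean is required.

2. For $\beta=1$, Corollary 1 in the supplement of Rolling, Yang and Velez (2019) has the remainder $(\log n/n)^{1/p}$, together with terms for the weights and for variance estimation. It takes $\phi$ as known, and its condition on $\phi$ forces $\alpha=2$. Lan and Syrgkanis (2023) obtain the remainder $(\log J)/n$ plus a product of nuisance errors, with leading constant one. The order $(\log J)/n$ is optimal in Gaussian regression (Tsybakov, 2003). When $\alpha<2$, the first term of (2) is smaller than this benchmark by a power of $n$.

3. Several components have earlier sources. Rule (3) is a form of selection by tests (Birgé, 2006), and the statistic for density selection appears in Suresh (2021). Baraud, Birgé and Sart (2017) select a regression function and an error density jointly. Smoothed scores are used by Stone (1975) and by Gupta, Lee, Price and Valiant (2022). Rosenbaum (2002) compares adjusted responses within matched sets, and Gao and Han (2020) discard distant matches. What is new here is the rate (2), its attainment for arbitrary candidates, and its optimality for each $\phi$.

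4. In the one-sample location problem, the rate suggested by $h$ cannot always be reached when the density is unknown (Compton and Valiant, 2025). Here, describing $\phi$ at resolution $\rho$ takes about $\rho^{-1}$ parameters, whereas describing $f_c$ takes $\rho^{-q}\ge\rho^{-1}$. Learning $\phi$ therefore does not change the exponent.

5. The algorithm is a theoretical construction. Step 1 is an exhaustive search, and the constants in the regularity conditions are inputs. We do not treat heteroscedastic errors or densities with power-law poles.

## 2. OPTIMALITY FOR EACH ERROR DISTRIBUTION

### 2.1 Lower Bound When the Error Distribution Is Known

**Theorem 2.** *Fix any $\phi$ satisfying condition 3(a). For $n\ge n_0$ and $1\le\log_2J\le\rho^{-q}$, there are candidates $\Delta_1,\dots,\Delta_J$ such that*

$$\inf_{\check\Delta}\ \sup\ \mathbb E\|\Delta-\check\Delta\|^2\ \ge\ \frac{\psi(\log J)}{C(\log n)^5}.$$

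*The infimum is over all estimators, which may use $\phi$. The supremum is over distributions satisfying conditions 1 and 2 with error density $\phi$, uniform covariates and $\Delta\in\{\Delta_1,\dots,\Delta_J\}$. In the randomized case, $e\equiv1/2$. The constants depend only on the quantities listed in Theorem 1.*

*Proof.* See the Appendix.

**Remarks**

6. One candidate is exactly correct in Theorem 2, so enlarging the leading constant in Theorem 1 cannot reduce the remainder. For larger $J$, the bound $C\rho^2$ is optimal up to logarithms, because $\psi(\rho^{-q})\ge\rho^2/\log n$.

7. A quadratic bound on the information in a single observation is unavailable when $\alpha<2$. Lemmas 3 and 4 recover such a bound for the whole sample after averaging over a random baseline. We then link the propensity score to the outcome, following an idea of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Our construction matches the entire distribution of each isolated observation under the competing hypotheses, whatever $\phi$ is.

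8. Taking the candidates to be nets gives the minimax rate for a treatment effect that is smoother than the baseline.

**Corollary 1.** *Assume conditions 1–3 and $\Delta\in\mathcal H(\gamma,L)$ with $\gamma>\beta$. Let*

$$R_n(\phi)=\Big(\frac vn\Big)^{2/(2+p/\gamma)}+\Big(\frac v{n^2}\Big)^{2/(2+q+p/\gamma)},$$

*with the second term omitted in a randomized study. One estimator, which does not use $\phi$, has risk at most $CR_n(\phi)$ for every $\phi$ satisfying condition 3. For each such $\phi$, the minimax risk with $\phi$ known (and $e\equiv1/2$ in the randomized case) is at least $R_n(\phi)/\{C(\log n)^5\}$. Here $n\ge n_0$, and the constants may also depend on $\gamma$.*

*In particular, if $h(s)\asymp s^\alpha$, the minimax risk is $n^{-2\varkappa}$ up to logarithmic factors, where*

$$\varkappa=\frac1{\alpha+q}\min\left\{\frac{2+q}{2+p/\gamma},\ \frac{2+\alpha+2q}{2+q+p/\gamma}\right\}. \tag{6}$$

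*In a randomized study, only the first entry of the minimum appears.*

*Proof.* See the Appendix.

9. At $\alpha=2$, (6) gives the exponents of Gao and Han (2020). Kennedy, Balakrishnan, Robins and Wasserman (2024) allow smooth propensity scores, Liu and Neykov (2026) treat global loss, and Hou and Li (2026) study the smoothness of the design. To our knowledge, this literature does not give rates specific to an error density with $\alpha<2$. The closest result for such errors is due to Reiß and Selk (2017), who estimate linear functionals of a one-dimensional boundary. Their exponent agrees with that of $v/n$ at $\alpha=p=1$.

10. With regular errors, randomization permits estimation of $\Delta$ at the same rate as if $f_c$ were known. Oracle properties of this kind are a main goal of the field (Nie and Wager, 2021). This one fails for every $\alpha<2$. If $f_c$ and $\phi$ were known, Step 3 applied to $\Delta$ itself would give the exponent $1/(\alpha+p/\gamma)$, which exceeds (6) whenever $\gamma>\beta$. The smoothness of the baseline thus limits the rate even in a randomized study.

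Table 1: Exponent $a$ in the remainder $n^{-a}$, for $\beta=1$ and fixed $J$, ignoring logarithms.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| TEEM bound | 1 | 1/2 | 1/3 | 1/4 |
| Optimal: observational, $\alpha=2$ | 1 | 1 | 4/5 | 2/3 |
| Optimal: observational, $\alpha=1$ | 3/2 | 7/6 | 9/10 | 11/15 |
| Optimal: randomized, $\alpha=2$ | 1 | 1 | 1 | 1 |
| Optimal: randomized, $\alpha=1$ | 3/2 | 4/3 | 5/4 | 6/5 |

### 2.2 The Cost of Using Pair Differences

In (5), the two outcomes of a pair are transformed before they are subtracted. If they are subtracted first, the factor $v$ is lost.

**Theorem 3.** *Fix $\phi$ satisfying condition 3(a), and let $n\ge n_0$ and $1\le\log_2J\le n^{q/(2+q)}$. Consider estimators that form one set of disjoint treatment-control pairs from $(T_i,\mathbf U_i)_{i\le n}$ and use the outcomes only through the differences within these pairs. There are $J$ candidates in $\mathcal H(\beta,L)$ over which every such estimator has maximum risk at least*

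$$\frac{\log J}{Cn(\log n)^2}.$$

*This holds with $\phi$ known, $f_c\equiv0$, $e\equiv1/2$ and uniform covariates.*

*Proof.* See the Appendix.

## APPENDIX

### Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on the quantities in Theorem 1, and $n$ is large. Recall that $H^2$ is jointly convex, is subadditive over independent coordinates, and does not increase under convolution. Also, $H$ bounds total variation distance.

The function $\sqrt h$ is even, continuous and subadditive. Dividing a shift $\lambda s$ into $\lceil\lambda\rceil$ equal parts and using condition 3(a) gives, for $0<s\le1$ and $\lambda>0$,

$$h(\lambda s)\le B(1+\lambda)^2h(s),\qquad s^2\lesssim h(s)\lesssim s. \tag{A.1}$$

Since $q\ge1$, it follows that, uniformly in $\phi$,

$$n^{-1/2}\lesssim\rho\lesssim\Big(\frac{\log n}n\Big)^{1/(2+q)},\qquad \rho\lesssim v\lesssim1,\qquad \frac{n\rho^q}{\log n}=\frac1{h(\rho)}\to\infty. \tag{A.2}$$

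Write $\|\zeta\|_g^2=\int\zeta^2g$. If $H(g,g')\le\eta$, the triangle and Cauchy–Schwarz inequalities give

$$\|\zeta\|_{g'}\le\|\zeta\|_g+\eta\|\zeta\|_\infty,\qquad \Big|\int\zeta\,(g'-g)\Big|\le2\eta\|\zeta\|_g+\eta^2\|\zeta\|_\infty. \tag{A.3}$$

Finally, the output $\hat x$ of rule (3) satisfies

$$d^2(\hat x,x)\le\operatorname{crit}(x)\quad\text{for every }x. \tag{A.4}$$

Indeed, either $d^2(\hat x,x)$ is at most one of the two penalties, or it is counted in the criterion of the loser. In both cases it is at most $\max\{\operatorname{crit}(\hat x),\operatorname{crit}(x)\}=\operatorname{crit}(x)$.

### Proof of Theorem 1

**Lemma 1.** *If the true densities form the array $g^0$, then with probability at least $1-n^{-4}$ density selection returns $\hat g$ with*

$$d^2(\hat g,g^0)\lesssim\min_g\{d^2(g,g^0)+w(g)+\log n\}.$$

*Proof.* Let $g$ attain the minimum, and consider $g'$ with $d:=d(g,g')\ge10\,d(g,g^0)$. Put $\zeta_i=(g_i-g_i')/(g_i+g_i')$. Then $|\zeta_i|\le1$ and

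$$\int\zeta_ig_i=\frac12\int\frac{(g_i-g_i')^2}{g_i+g_i'}\ge\frac12H^2(g_i,g_i'),\qquad \|\zeta_i\|_{g_i}^2\le2H^2(g_i,g_i').$$

By (A.3) and Cauchy–Schwarz, $\sum_i\zeta_i(Y_i)$ has mean at least $d^2/5$ and variance at most $3d^2$. Bernstein's inequality shows that $g'$ beats $g$ with probability at most $\exp(-d^2/200)$.

These probabilities sum to at most $n^{-4}$ over those $g'$ with $d^2\ge\operatorname{pen}(g')$. Outside that event, $\operatorname{crit}(g)\le\max\{\operatorname{pen}(g),100\,d^2(g,g^0)\}$. Now apply (A.4). ∎

**Lemma 2.** *For $s\in[1/n,1]$ there is a set $\mathcal G_s$ of step densities, depending only on $(s,n,B)$, with $\log|\mathcal G_s|\lesssim s^{-1}\log n$, such that every $\phi$ satisfying condition 3 has $\min_{g\in\mathcal G_s}H^2(\phi,g)\lesssim h(s)$.*

*Proof.* We approximate $y=\sqrt\phi$ in $L_2$. Divide $[-2B,2B]$ into equal intervals of length $\ell\in[s/2,s]$, and replace $y$ by its average on each. The squared error is at most $\ell^{-1}\int_0^\ell h\le Bh(s)$, and the heights are at most $\ell^{-1/2}$.

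For $|x|>2B$, monotonicity gives $\phi(x)\le2P(|\varepsilon|\ge|x|/2)/|x|\lesssim|x|^{-1-1/B}$. On this region, round $y^a$ down to a multiple of $s$, where $a=1/(2B+2)$. This changes $y$ by at most $sy^{1-a}/a$. The squared error is $\lesssim s^2\lesssim h(s)$, because $(1-a)(1+1/B)>1$. By monotonicity the result has $O(1/s)$ steps, and it vanishes for $|x|\ge(2/s)^C$.

Rounding all knots and heights to multiples of $n^{-C'}$, with $C'$ large, adds squared error at most $n^{-2}\lesssim h(s)$. At most $\exp(Cs^{-1}\log n)$ step functions $z$ can result. Let $\mathcal G_s$ consist of the densities $z^2/\|z\|_2^2$ with $z\ne0$. Normalization at most doubles the $L_2$ error. If the approximation is zero, then $h(s)\gtrsim1$ and any density suffices. ∎

We now follow the algorithm, conditioning at each stage on the parts of the sample already used.

*Steps 1 and 2.* We have $\log|\mathcal F_s|\lesssim s^{-q}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $q\ge1$, the weights in Step 1 are admissible for large $K_0$. Apply Lemma 1 conditionally on the design, with $s\asymp\rho$. If $\hat f$ is the selected regression function, then

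$$\sum_iH^2\big[\hat\phi\{\cdot-\hat f(\mathbf U_i)\},\ \phi\{\cdot-f_c(\mathbf U_i)\}\big]\lesssim nh(\rho)+\rho^{-q}\log n=2nh(\rho).$$

Except with exponentially small probability, the sum has $\gtrsim n$ terms. Its smallest term then gives $H^2\{\hat\phi,\phi(\cdot-a)\}\lesssim h(\rho)$ for some $|a|\le2L$.

Replace $(\varepsilon,f_t,f_c)$ by $(\varepsilon+a,f_t-a,f_c-a)$. This leaves $\Delta$, $h$ and the law of the remaining data unchanged. We may therefore assume that $|f_t|,|f_c|\le3L$ and

$$H^2(\hat\phi,\phi)\le C_1h(\rho). \tag{A.5}$$

In particular, $|\sqrt{h_{\hat\phi}}-\sqrt h|\le2\sqrt{C_1h(\rho)}$. Hence $h_{\hat\phi}(s)\lesssim h(\rho)$ for $s\le\rho$, while condition 3(a) gives $h_{\hat\phi}(C\rho)\ge h(\rho)$ for large $C$. Thus $\hat\rho\asymp\rho$ and $\hat\psi\asymp\psi$.

*Step 3.* Fix a cube and an arm with regression function $f$. By (A.2), except with probability $n^{-4}$, the cube contains $N\gtrsim n\rho^q$ observations from that arm. Some polynomial $P^*$ on the grid is within $C\rho$ of $f$ throughout the cube. Lemma 1 and (A.5) show that the selected polynomial $\hat P$ satisfies

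$$\sum_{i=1}^Nh\{\hat P(\mathbf U_i)-f(\mathbf U_i)\}\lesssim Nh(\rho)+\log n\lesssim Nh(\rho).$$

By condition 3(a) and $h(\rho)\to0$, the relation $h(x)\lesssim h(\rho)$ implies $|x|\lesssim\rho$. Therefore $|\hat P-P^*|\lesssim\rho$ at no fewer than half of the $N$ points.

When $\beta\le1$ these polynomials are constants, so the bound holds on the whole cube. In general, the sets $\{|P|\le x\}$, with $P$ of bounded degree, form a VC class, and $N/\log n\to\infty$. Except with probability $n^{-4}$, every such set containing half the points therefore occupies a fixed positive fraction of the cube. The supremum of $|P|$ on the cube is at most a constant times its supremum on such a subset (Brudnyi and Ganzburg, 1973).

There are at most $n$ cubes. Thus, outside an event of total probability $O(n^{-2})$, (A.5) holds and

$$\|\tilde f_t-f_t\|_\infty+\|\tilde f_c-f_c\|_\infty\lesssim\rho .$$

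For large $K_1$ the clipping band contains $\Delta$. Consequently

$$|\Delta-\bar\Delta_j|\le|\Delta-\Delta_j|,\qquad\|\Delta-\bar\Delta_j\|_\infty\lesssim\rho\qquad\text{for all }j. \tag{A.6}$$

Since $r^\beta\le n^{-1/q}\le\rho$, every argument of $\chi$ in Step 5 has the form $\varepsilon_i+x$ with $|x|\le C_2\rho$. The constant $C_2$ does not depend on $K_2$ or $K_3$.

*Step 4.* The kernel satisfies $|k_b'|\le k_b/b$, so $|S|\le1/b$. Since $k_b'$ is odd, Fubini's theorem gives $\int\chi'\hat\phi=1$. Jensen's inequality gives

$$\|\chi\|_{\hat\phi}\le\hat I^{-1/2},\quad\|\chi\|_\infty\le\frac1{b\hat I},\quad\|\chi'\|_{\hat\phi}\le\frac1{b\hat I^{1/2}},\quad\|\chi'\|_\infty\le\frac1{b^2\hat I}. \tag{A.7}$$

Take $K_2$ large enough that $b\ge\rho$. By convexity, (A.1) and (A.5), $H(\phi,\hat\phi*k_b)\le C_3\sqrt{h(b)}$, with $C_3$ independent of $K_2$.

A density with Fisher information $I$ is within Hellinger distance $|x|\sqrt I/2$ of its shift by $x$. With $\lambda=B(2C_3+1)^2$, this yields

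$$\tfrac12\lambda b\,\hat I^{1/2}\ge\sqrt{h(\lambda b)}-2C_3\sqrt{h(b)}\ge\sqrt{h(b)} .$$

Hence $b^2\hat I\gtrsim h(b)\gtrsim K_2h(\rho)$.

On the other hand, $\eta=\sup_{|x|\le C_2\rho}H\{\phi(\cdot-x),\hat\phi\}$ satisfies $\eta^2\lesssim h(\rho)$. Fix $K_2$ so large that $b\hat I^{1/2}\ge5\eta$. Then (A.3) and (A.7) give, for $|x|\le C_2\rho$,

$$\frac12\le\frac{d}{dx}\mathbb E\chi(\varepsilon+x)\le\frac32,\qquad\mathbb E\chi^2(\varepsilon+x)\lesssim v,\qquad\|\chi\|_\infty\lesssim\frac v\rho. \tag{A.8}$$

*Step 5.* We may treat the retained sample as having an untruncated Poisson size, at the cost of one event of exponentially small probability. Different cells are then independent.

Since $nr^p\le1$, a cell supplies a pair with probability $\asymp(nr^p)^2$. The treated covariate of that pair has density $\asymp r^{-p}$ on the cell. Thus, for any nonnegative function $\Phi$,

$$\mathbb E\sum_{(i,i^*)}\Phi(\mathbf U_i)\asymp N_r\int\Phi,\qquad N_r=n^2r^p. \tag{A.9}$$

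By (A.8), the conditional mean of the bracket in (5), given the covariates, is a factor in $[1/2,3/2]$ times

$$\tfrac12G(\mathbf U_i)+(\Delta-\bar\Delta_j)(\mathbf U_i)+f_c(\mathbf U_i)-f_c(\mathbf U_{i^*}).$$

The sum in (5) therefore has mean at least

$$N_r\big\{C^{-1}d^2-Cd\,(\|\Delta-\bar\Delta_j\|+r^\beta)\big\}.$$

Because $r^\beta\le d/K_3$, this is $\gtrsim N_rd^2$ whenever $d\ge C_4\|\Delta-\bar\Delta_j\|$, provided $K_3$ and $C_4$ are large.

By (A.8) and (A.9), the variance of the sum is $\lesssim vN_rd^2$. Each summand is $\lesssim v$ in absolute value, because $\|G\|_\infty\lesssim\rho$. Moreover, $N_r\gtrsim\min(n,n^2d^q)$. For $d\ge C_4\|\Delta-\bar\Delta_j\|$, Bernstein's inequality now gives

$$P(l\text{ beats }j)\le\exp\left\{-\frac{\min(nd^2,\ n^2d^{2+q})}{Cv}\right\}. \tag{A.10}$$

In a randomized study, the same calculation applies with $n$ in place of $N_r$ and without the term $r^\beta$. The minimum in (A.10) is then replaced by $nd^2$.

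*Step 6.* Choose $K_4$ so that $d^2\ge K_4\hat\psi(z)$ makes the bound (A.10) at most $\exp(-2z)$. Fix $j$ and $x>0$. Any candidate $l$ with

$$d^2\ge\max\{\operatorname{pen}(l),\ K_4\hat\psi(x),\ C_4^2\|\Delta-\bar\Delta_j\|^2\}$$

beats $j$ with probability at most $\omega_l\exp(-x)$. By a union bound, (A.4) and (A.6), with conditional probability at least $1-\exp(-x)$,

$$\|\Delta-\widehat\Delta\|^2\lesssim\|\Delta-\Delta_j\|^2+\psi\{\log(1/\omega_j)\}+\psi(x).$$

Integrate this bound, using $\psi(x)\le(1+x)\psi(1)$. The loss is bounded, so the exceptional events contribute $O(n^{-2})$, which is $\lesssim\min\{\psi(1),\rho^2\}$ by (A.2). This proves the first assertion, and (A.6) proves the second. ∎

### Proof of Theorem 2

The first lemma shows that the irregularity of a convolution is controlled by the *product* of the irregularities of its factors.

**Lemma 3.** *Let $\mu,\nu$ be densities on $\mathbb R$, and put $A(s)^2=\int h_\mu h_\nu k_s$. For $\delta>0$, an integer $m\ge0$ and $s_i=2^i\delta$,*

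$$\sqrt{h_{\mu*\nu}(\delta)}\le2\sum_{i=0}^m2^{-i}A(s_i)+2^{-m}\Big\{\int h_\mu(2x)k_{s_m}(x)\,dx\Big\}^{1/2}.$$

*Proof.* Let $M=\mu*\nu$ and $M_x(y)=\{M(y+x)+M(y-x)\}/2$. Expanding the product shows that

$$2\{M_x(y)-M(y)\}=\int\{\mu(y+x-w)-\mu(y-w)\}\{\nu(w)-\nu(w-x)\}\,dw .$$

Define

$$E_x(y)^2=\int\{\sqrt\mu(y+x-w)-\sqrt\mu(y-w)\}^2\{\sqrt\nu(w)-\sqrt\nu(w-x)\}^2\,dw,$$

so that $\int E_x^2=h_\mu(x)h_\nu(x)$. Factor each difference of densities as a difference of squares. The Cauchy–Schwarz and triangle inequalities give

$$\begin{aligned}2|M_x(y)-M(y)|&\le E_x(y)\big\{\sqrt{M(y+x)}+2\sqrt{M(y)}+\sqrt{M(y-x)}\big\}\\&\le2E_x(y)\big\{\sqrt{M_x(y)}+\sqrt{M(y)}\big\}.\end{aligned}$$

Thus $H^2(M,M_x)\le h_\mu(x)h_\nu(x)$. Averaging over $x$ with density $k_s$ gives

$$H(M,M*k_s)\le A(s). \tag{A.11}$$

Let $\mathcal I_s(g)$ be the square root of the Fisher information of $g*k_s$. It does not increase when $g$ is convolved with another density. We also have

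$$\mathcal I_s(g)^2\le s^{-2}\int h_g(2x)k_s(x)\,dx,\qquad|\mathcal I_s(g)-\mathcal I_s(\tilde g)|\le\frac2sH(g,\tilde g). \tag{A.12}$$

For the first inequality, write $(g*k_s)'(y)=\frac12\int k_s'(x)\{g(y-x)-g(y+x)\}\,dx$. Factor the difference as above and apply Cauchy–Schwarz.

For the second, put $a_y(x)=\{k_s(x)g(y-x)\}^{1/2}$, and let $\Lambda$ be multiplication by $k_s'/k_s$. Then

$$\frac{(g*k_s)'(y)}{\sqrt{(g*k_s)(y)}}=\frac{\langle a_y,\Lambda a_y\rangle}{\|a_y\|_2}.$$

The map $a\mapsto\langle a,\Lambda a\rangle/\|a\|_2$ has gradient $2\Lambda\bar a-\langle\bar a,\Lambda\bar a\rangle\bar a$, where $\bar a=a/\|a\|_2$. This gradient has norm at most $2\|\Lambda\|\le2/s$. The inequality follows because $\int\|a_y-\tilde a_y\|_2^2\,dy=H^2(g,\tilde g)$.

By (A.11) and (A.12),

$$\mathcal I_{s_i}(M)\le\mathcal I_{s_i}(M*k_{s_{i+1}})+\frac2{s_i}A(s_{i+1})\le\mathcal I_{s_{i+1}}(M)+\frac4{s_{i+1}}A(s_{i+1}).$$

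Sum over $i<m$, and use $\mathcal I_{s_m}(M)\le\mathcal I_{s_m}(\mu)$ and the first part of (A.12). Substituting into

$$\sqrt{h_M(\delta)}\le2H(M,M*k_\delta)+\tfrac12\delta\,\mathcal I_\delta(M)$$

proves the lemma. ∎

*A random baseline.* Partition $\mathcal U$ into cubes $Q$ of side $1/\lceil\rho^{-1/\beta}\rceil$. Let $Q^+$ be the concentric open cube with twice that side. By rescaling a fixed smooth function, choose $0\le\vartheta_Q\le1$ equal to one on $Q$ and zero outside $Q^+$.

Let the $W_Q$ be independent, with density proportional to $\cos^2\{\pi w/(2c_0\rho)\}$ on $|w|\le c_0\rho$. This density has Fisher information $\asymp\rho^{-2}$. For small $c_0$,

$$F=\sum_QW_Q\vartheta_Q\in\mathcal H(\beta,L/2).$$

Call the covariates *regular* if each $Q^+$ contains at most $Cn\rho^q$ of them. By (A.2), uniform covariates are regular with probability $1-o(1)$.

**Lemma 4.** *Fix regular covariates, and let $Z=\{F(\mathbf U_i)+\varepsilon_i\}_{i\le n}$. Let $\mathsf H(\tau)$ be the Hellinger distance between the laws of $Z$ and $Z+\tau$. If $\tau\in\mathbb R^n$ has at most $N$ nonzero entries and $\|\tau\|_\infty\le\delta\le\rho$, then*

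$$\mathsf H^2(\tau)\lesssim\frac{N\delta^2}{v}\,(\log n)\log^2\frac{2\rho}\delta .$$

*Proof.* Give the cubes $2^p$ colors according to the parities of their integer coordinates. The sets $Q^+$ of one color are disjoint.

First suppose that $\tau=\delta\mathbf 1_{\mathcal S}$, where the observations in $\mathcal S$ lie in cubes of one color. By convexity, we may condition on the $W_Q$ of the other colors and subtract their contributions. The sets $Q^+$ of the chosen color then give independent groups of observations. It therefore suffices to treat one group, with $\mathcal S$ nonempty and contained in $Q$.

Choose $i_0\in\mathcal S$. The shift affects neither the differences $Z_i-Z_{i_0}=\varepsilon_i-\varepsilon_{i_0}$ for $i\in\mathcal S$, nor the coordinates outside $\mathcal S$. Let $\mu$ be the conditional density of $\varepsilon_{i_0}$ given those differences. Let $\nu$ be the conditional density of $W_Q$ given the coordinates outside $\mathcal S$. The random densities $\mu$ and $\nu$ are independent, and the squared Hellinger distance for the group equals $\mathbb Eh_{\mu*\nu}(\delta)$.

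The quantity $\mathbb Eh_\mu(x)$ is the squared Hellinger distance produced by shifting all the errors in $\mathcal S$ by $x$. Likewise, $\mathbb Eh_\nu(x)$ is the squared distance produced by shifting $W_Q$ by $x$ and each remaining error by $-x\vartheta_Q(\mathbf U_i)$. Hence

$$\mathbb Eh_\mu(x)\le|\mathcal S|h(x),\qquad\mathbb Eh_\nu(x)\lesssim\frac{x^2}{\rho^2}+\sum_{i\notin\mathcal S}h\{x\vartheta_Q(\mathbf U_i)\}.$$

For $s\le\rho$, condition 3(a) gives $h(s)\le B(s/\rho)h(\rho)$. With (A.1), regularity and (1), we obtain

$$\mathbb Eh_\mu(x)\lesssim\Big(1+\frac{|x|}s\Big)^2|\mathcal S|\,\frac s\rho\,h(\rho),\qquad\mathbb Eh_\nu(x)\lesssim\Big(1+\frac{|x|}s\Big)^2\frac s\rho\log n .$$

By independence, $\mathbb EA(s)^2\lesssim|\mathcal S|s^2(\log n)/v$.

Apply Lemma 3 with $s_m\in(\rho/2,\rho]$. Each of its $m+2\lesssim\log(2\rho/\delta)$ terms has root mean square $\lesssim\delta\{|\mathcal S|(\log n)/v\}^{1/2}$. Minkowski's inequality proves the claim for this $\tau$.

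For general $\tau$, note that $\mathsf H$ is even, continuous and subadditive. Split $\tau$ by color and by sign. Each piece has a binary expansion $\pm\sum_{j\ge1}2^{-j}\delta\mathbf 1_{\mathcal S_j}$ with $|\mathcal S_j|\le N$. The result follows from $\sum_j2^{-j}\log(2^{j+1}\rho/\delta)\lesssim\log(2\rho/\delta)$. ∎

*The candidates.* Let $D=\lfloor(\log_2J)^{1/p}\rfloor^p$, so that $D\asymp\log J$. Divide $\mathcal U$ into $D$ equal cubes. In the interior of the $m$th cube, place a rescaled copy $\Gamma_m$ of a fixed smooth bump with values in $[0,1]$. For $\sigma\in\{-1,1\}^D$, put $\Gamma_\sigma=\sum_m\sigma_m\Gamma_m$. The candidates are the functions $\delta\Gamma_\sigma$, repeated as necessary, with $\delta$ specified below.

We use Assouad's argument. Give $\sigma$ the uniform prior, and give the other ingredients a prior under which conditions 1 and 2 hold with probability $1-o(1)$. Suppose that changing any one sign changes the marginal law of the data by at most $1/2$ in total variation.

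Then, with probability at least $1/4-o(1)$, the conditions hold and the sign of $\int\check\Delta\Gamma_m$ differs from $\sigma_m$. On this event the squared error over the $m$th cube is at least $\delta^2\|\Gamma_m\|^2\asymp\delta^2/D$. Summing over $m$ gives

$$\sup\mathbb E\|\Delta-\check\Delta\|^2\gtrsim\delta^2. \tag{A.13}$$

It remains to construct the priors. Since $1\le D\le\rho^{-q}$, (1) and (A.2) give $n^{-3/2}\lesssim\psi(D)\le2\rho^2$.

*Randomized study.* Take $f_c=F$ and $f_t=F+\delta\Gamma_\sigma$, with $\delta^2=c_3vD/\{n(\log n)^3\}$. Since $\delta=o(\rho)$ and $D^{1/q}\le1/\rho$, condition 2 holds.

Changing one sign shifts at most $n/D$ outcomes on average, each by at most $2\delta$. Lemma 4 bounds the total variation distance by $C\sqrt{c_3}+o(1)$. For small $c_3$, (A.13) proves the assertion.

*Observational study.* Define $r$, $\kappa$ and $a$ by

$$r^{2\beta}=\frac{c_3\psi(D)}{(\log n)^3},\qquad\kappa=\frac{c_1}{\sqrt{\log n}},\qquad a=\frac{c_2r^\beta}{\sqrt{\log n}},$$

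where $c_1,c_2,c_3$ are small constants. Then $1/n\le r^\beta\le\rho$ and $r\le D^{-1/p}$.

With independent standard normal variables $\zeta_{\mathbf z}$, form the field

$$V(\mathbf u)=\sum_{\mathbf z\in\mathbb Z^p}\zeta_{\mathbf z}\prod_{j=1}^p\cos\Big\{\frac\pi2\Big(\frac{u_j}r-z_j\Big)\Big\}\mathbf 1\Big\{\Big|\frac{u_j}r-z_j\Big|<1\Big\}.$$

Each $V(\mathbf u)$ is standard normal. Points at supremum distance at least $2r$ use disjoint sets of the $\zeta_{\mathbf z}$. Only polynomially many $\zeta_{\mathbf z}$ affect $\mathcal U$. Hence, on an event $\mathcal E$ of probability $1-o(1)$, we have $\|V\|_\infty\lesssim\sqrt{\log n}$, and the Lipschitz constant of $V$ is $\lesssim\sqrt{\log n}/r$.

Let $R$ be the increasing map that carries $N(0,1)$ to the equal mixture of $N(-\kappa,1)$ and $N(\kappa,1)$. Comparing distribution functions gives $|R(x)-x|\le\kappa$. Comparing densities then gives $R'(x)\le\exp(2\kappa|x|+2\kappa^2)$. Put $\xi=R(V)$ and

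$$e=\frac1{1+\exp(2\kappa\xi)},\qquad f_t=F+a\Gamma_\sigma(\xi+\kappa),\qquad f_c=F+a\Gamma_\sigma(\xi-\kappa).$$

The treatment effect is $\delta\Gamma_\sigma$, where $\delta=2a\kappa\asymp r^\beta/\log n$.

On $\mathcal E$, condition 1 holds if $c_1$ is small. Also on $\mathcal E$, the functions $a\Gamma_\sigma(\xi\pm\kappa)$ have supremum $\lesssim c_2r^\beta$ and Lipschitz constant $\lesssim c_2r^{\beta-1}$. Thus condition 2 holds if $c_2$ is small.

Let $X_i=\xi(\mathbf U_i)+\kappa$ for treated observations and $X_i=\xi(\mathbf U_i)-\kappa$ for controls. Then

$$Y_i=Z_i+a\Gamma_\sigma(\mathbf U_i)X_i .$$

The function $e$ is the posterior probability of the mixture component $N(-\kappa,1)$. Therefore, given the covariates, $X_i$ is standard normal and independent of $T_i$.

Call $i$ *isolated* if no other covariate is within supremum distance $2r$ of $\mathbf U_i$. Given the covariates, an isolated $(T_i,X_i)$ is independent of all the other $(T_j,X_j)$. We may thus reverse the signs of the isolated $X_i$ in the $m$th cube without changing the joint law of $(\mathbf U_i,T_i,X_i)_{i\le n}$.

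It follows that reversing $\sigma_m$ has the same effect on the law of the data as adding

$$\tau_i=-2a\sigma_m\Gamma_m(\mathbf U_i)X_i\,\mathbf 1\{i\text{ is not isolated}\}$$

to the outcomes. On $\mathcal E$ we have $\|\tau\|_\infty\le r^\beta$, if $c_2$ is small. The expected number of nonzero $\tau_i$ is $\lesssim\min(n,n^2r^p)/D$.

Given the covariates, $Z$ is independent of $(T_i,X_i)_{i\le n}$. Apply Lemma 4 conditionally on $(\mathbf U_i,T_i,X_i)_{i\le n}$, and then Jensen's inequality. The total variation distance is at most

$$o(1)+C\left\{\frac{\min(n,n^2r^p)\,r^{2\beta}(\log n)^3}{vD}\right\}^{1/2}\le o(1)+C'\sqrt{c_3}.$$

For the last inequality, use the first entry of the minimum when the first term of $\psi(D)$ is the larger, and the second entry otherwise. For small $c_3$, (A.13) applies with $\delta^2\asymp\psi(D)/(\log n)^5$. ∎

### Proof of Corollary 1

Put $\delta_*^2=R_n(\phi)$. Substitution in (2) gives $\psi(\delta_*^{-p/\gamma})\asymp\delta_*^2$, and (A.2) gives $1/n\le\delta_*=o(1)$.

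For the upper bound, take as candidates the members of minimal $2^{-i}$-nets $\mathcal N_i$ of $\mathcal H(\gamma,L)$, for $1\le i\le\lceil\log_2n\rceil$. Give each member of $\mathcal N_i$ the weight $\omega=2^{-i}/|\mathcal N_i|$, so that $\log(1/\omega)\lesssim2^{ip/\gamma}$. These choices do not involve $\phi$. Apply Theorem 1 with $2^{-i}\asymp\delta_*$.

For the lower bound, use the construction of Theorem 2 with $D=\lfloor\delta_*^{-1/\gamma}\rfloor^p$. Since $p/\gamma<q$, for large $n$,

$$D\le(n/v)^{p/(2\gamma+p)}=\{\rho^{-(2+q)}\log n\}^{p/(2\gamma+p)}\le\rho^{-q}.$$

The amplitude in that construction satisfies $\delta=o(\delta_*)=o(D^{-\gamma/p})$, so all the candidates belong to $\mathcal H(\gamma,L)$. This gives the lower bound.

Finally, when $h(s)\asymp s^\alpha$, (1) gives $v/n=n^{-(2+q)/(\alpha+q)}$ up to logarithms, which yields (6). ∎

### Proof of Theorem 3

Apply Lemma 3 with $\mu=\phi$, $\nu=\phi(-\,\cdot)$ and $s_m\in(1/2,1]$. By (A.1), $A(s)\lesssim h(s)\lesssim s$ for $s\le1$. The density $\mu*\nu$ of a difference of two errors therefore satisfies

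$$h_{\mu*\nu}(x)\lesssim x^2\log^2(2/x),\qquad0<x\le1 .$$

Take the candidates $\delta\Gamma_\sigma$ above, with $\delta^2=c_3D/\{n(\log n)^2\}$. The restriction on $J$ gives $\delta=o(D^{-1/q})$, so they belong to $\mathcal H(\beta,L)$.

Given the design and the pairing, the pair differences are independent. Changing one sign shifts at most $n/D$ of them on average, each by at most $2\delta$. The squared Hellinger distance between the two laws of the available data is thus $\lesssim(n/D)\delta^2(\log n)^2=c_3$. For small $c_3$, (A.13) completes the proof. ∎
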